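# LARGE CODING GAIN FORCES GOOD MINORS: CONDITIONAL LIMITS ON EXACT DECODING OF BINARY-LINEAR WATERMARKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multi-bit watermark is more reliable when each token carries evidence about many payload bits, but the highest-scoring payload is then harder to find. We measure this sharing by the coding gain: the payload length $L$ times the least probability that a generation step distinguishes two payloads. Trellis coupling attains gain $\Theta(\log L)$ with polynomial-time exact decoding, while full coupling attains $\Theta(L)$. We prove that, for every $\varepsilon>0$, no binary-linear scheme has both gain $L^{\varepsilon}$ and polynomial-size decoders that are exact on all inputs, unless cliques of logarithmic size can be detected by polynomial-size circuits. The proof rests on an unconditional structure theorem. Every binary linear code of dimension $k$ and gain at least $v\log k$, with $v$ above an absolute constant, can be punctured and shortened to a code of rate $1/16$, relative distance at least $1/4$, and dimension $v^{\Omega(1)}$. The factor $\log k$ is necessary.

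## 1 Introduction

Multi-bit watermarks place a payload, such as a user identifier, in text generated by a large language model (LLM). In a common design, a secret key selects at each step a map from payloads to target colors, and sampling favors tokens of those colors. The detector returns the payload whose targets match the text most often (Yoo et al., 2024; Anonymous, 2027).

The choice of maps governs both reliability and decoding cost. `TrellisMark` (Anonymous, 2027) uses random linear maps on overlapping windows of $w$ payload symbols over an alphabet of size $q$. This multiplies the evidence against a wrong symbol by about $w$, and Viterbi decoding finds the best payload using $q^{w}$ branches per stage. Polynomial time therefore buys a logarithmic factor in evidence. Trellises cannot do much better (Lafourcade & Vardy, 1995), but other designs admit other exact algorithms, such as those based on matching. We therefore ask: *can any linear design share evidence across polynomially many payload bits and still be decoded exactly in polynomial time?*

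We answer negatively for maps that are linear over $\mathbb F_2$ and decoders that are exact on every input, assuming that logarithmic-size cliques cannot be detected by polynomial-size circuits. The main difficulty is that polynomial gain is a weak property. A design of gain $L^{0.01}$ may separate two payloads at only an $L^{-0.99}$ fraction of steps. We show that gain beyond the logarithmic level can always be localized: after some coordinates are fixed and others ignored, a code of constant rate and constant relative distance remains.

The same analysis lets us prescribe the remaining code, provided its dimension is small enough. We choose it so that finding its highest-scoring word solves a clique problem.

The paper makes three contributions:

- We prove that every binary linear code of dimension $k$ and gain at least $v\log k$, with $v$ large, has a good minor of dimension $v^{\Omega(1)}$. The threshold $\log k$ has the optimal order (Theorem 1).
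- We prove that such a code has as a minor every binary linear code of length at most $s$ and dimension at most $(\log s)^2$, where $s=v^{\Omega(1)}$ (Theorem 2).
- We convert any worst-case exact decoder for a binary-linear design of gain $L^{\varepsilon}$ into a circuit that detects logarithmic-size cliques in graphs with $L^{\Omega(\varepsilon)}$ vertices (Theorem 3).

## 2 Related Work

**Multi-bit Watermarking.** MPAC ties each step to one payload position (Yoo et al., 2024), and Qu et al. (2024) add an outer code. ArcMark makes every target depend on the whole payload (Gilani et al., 2026). `TrellisMark` interpolates between these extremes and raises the trade-off studied here. Both it and Gloaguen et al. (2026) adapt the embedding to the decoder's current state. Our lower bound concerns the decoder and does not depend on the embedding rule.

**Complexity of Exact Decoding.** Maximum-likelihood decoding is NP-hard for general linear codes (Berlekamp et al., 1978). It remains hard with preprocessing (Bruck & Naor, 1990) and for suitable Reed–Solomon codes (Guruswami & Vardy, 2005). Gupta et al. (2026) give recent parameterized lower bounds. These reductions choose the code, whereas ours must work for whichever code the designer chose.

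Lower bounds valid for every code are known for restricted algorithms. For example, a trellis for an $[n,k,d]$ code needs at least $2^{k(d-1)/n}$ states (Lafourcade & Vardy, 1995). Kashyap (2008) shows that certain families with polynomial-time decoders are not asymptotically good, and leaves open whether other such families could be.

**Minors of Codes.** Nelson & van Zwam (2015) show that a minor-closed class of binary linear codes containing an asymptotically good sequence contains all binary linear codes. They also obtain logarithmic distance bounds for highly connected, constant-rate members of proper classes. Their proof uses the structure theorem announced by Geelen et al. (2015) and gives no explicit size for the minors. We need only gain above a constant multiple of $\log k$, obtain polynomial bounds, and do not use that theorem.

Our tools are $\varepsilon$-nets (Haussler & Welzl, 1987), small-bias distributions (Naor & Naor, 1993), the standard additive-energy estimate for large Fourier coefficients (Tao & Vu, 2006), and the polynomial Freiman–Ruzsa theorem (Gowers et al., 2025). Studying a code through its light words follows work such as Gurjar & Vishnoi (2019) and Khanna et al. (2024).

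## 3 Problem Formulation

Logarithms are to base two. The payload is $\mathbf m\in\mathbb F_2^L$. Each step has $H$ heads and $q=2^b$ colors, where $H$ and $q$ are fixed. A *binary-linear design* is a distribution $\mathcal D$ on $\mathbb F_2$-linear maps
$$A=(A_1,\dots,A_H):\mathbb F_2^L\to(\mathbb F_2^b)^H .$$
At step $t$ the key selects a map $A_t$, and the detector reads the colors $z_t$ of the generated token. The score of a payload is
$$S_T(\mathbf m)=\sum_{t=1}^T\sum_{h=1}^H\mathbf 1\{A_{t,h}\mathbf m=z_{t,h}\}.\tag{1}$$

An *exact decoder* for length $T$ is a Boolean circuit that returns a maximizer of $S_T$ for every list of $T$ observations $(A_t,z_t)$ with maps in the support of $\mathcal D$. This is the guarantee that Viterbi decoding provides. The circuit may depend arbitrarily on $\mathcal D$.

The *separation* and the *coding gain* of the design are
$$\delta(\mathcal D)=\min_{\Delta\ne0}\Pr_{A\sim\mathcal D}[A\Delta\ne0],\qquad \Gamma(\mathcal D)=L\,\delta(\mathcal D).\tag{2}$$
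To interpret them, suppose the maps are independent draws from $\mathcal D$, and let $\Delta$ attain the minimum. On average only $\Gamma T/L$ steps distinguish $\mathbf m$ from $\mathbf m+\Delta$. With probability $(1-\delta)^T$ none does, and the two payloads tie whatever watermark strengths were used.

For `TrellisMark` with $N=L/b$ symbols and width $w\le N$, the random-key model gives
$$\delta=\frac{w(1-q^{-H})}{N+w-1},$$
so $\Gamma=\Theta(w)$. Uniformly random maps on the whole payload give $\Gamma=\Theta(L)$. We ask how large $\Gamma$ can be when exact decoders have polynomial size.

## 4 Localizing the Coding Gain

### 4.1 Codes and Minors

A *code* is a subspace $C\subseteq\mathbb F_2^E$, where $E$ is finite. A *weighting* is a probability distribution $\pi$ on $E$, and the weight of a word is the $\pi$-measure of its support. The gain $\Gamma(C)$ is $\dim C$ times the least weight of a nonzero word, maximized over weightings. Thus an $[n,k,d]$ code has gain at least $kd/n$.

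For disjoint $Z,Q\subseteq E$, the code
$$\{c|_Q: c\in C,\ c|_Z=0\}$$
is a *minor* of $C$. It is obtained by shortening on $Z$ and puncturing to $Q$. We identify codes that differ by a relabeling of coordinates. A minor of a minor is a minor, and the dual of a minor of $C$ is a minor of $C^\perp$.

Minors matter because an exact decoder also decodes them. Strong evidence forces the coordinates in $Z$ to zero, and coordinates with no evidence are ignored.

### 4.2 Good Minors

**Theorem 1** (Localization of coding gain)**.** *There are absolute constants $c_1,v_1>0$ with the following property. Let $C$ be a binary linear code of dimension $k\ge2$ with $\Gamma(C)\ge v\log k$, where $v\ge v_1$. Then, for some $R\ge v^{c_1}$, the code $C$ has a minor of length $16R$, dimension $R$, and minimum distance at least $4R$.*

The factor $\log k$ cannot be replaced by $o(\log k)$. Cycle codes of cubic graphs with logarithmic girth (Erdős & Sachs, 1963) have gain $\Omega(\log k)$. Their minors are again cycle codes, so the Moore bound (Alon et al., 2002) limits $R$ to a constant.

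The minor also cannot in general be larger than the gain. A direct sum of many copies of a good code of length $n_0$ has gain $\Theta(n_0)$, and all its nonzero minors have distance at most $n_0$.

The proof is in Appendices A and B. We first shorten $C$ so that its words of nearly minimum weight realize every pattern on some set $Q$ of $\Omega(v)$ coordinates. We then choose a few of these light words with generic patterns on $Q$, and consider the subcode supported on their union.

- If this subcode has large dimension, it has large relative distance for its size, because the union is small.
- If it has small dimension, the coordinates in $Q$ form a dense set of vectors without short dependencies.

Both cases lead to the same Fourier-analytic lemma, which extracts a minor whose nonzero words all have weight close to $1/2$.

## 5 Limits of Exact Recovery

### 5.1 Prescribed Minors

**Theorem 2** (Prescribed minors)**.** *There are absolute constants $c_2\in(0,1)$ and $v_2>0$ with the following property. Let $C$ be a binary linear code of dimension $k\ge2$ with $\Gamma(C)\ge v\log k$, where $v\ge v_2$, and put $s=v^{c_2}$. Then every binary linear code of length at most $s$ and dimension at most $(\log s)^2$ is a minor of $C$.*

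The proof is in Appendix C. Its contrapositive extends the Moore bound from cycle codes to every binary linear code with an excluded minor.

**Corollary 1.** *If a binary linear $[n,k,d]$ code with $k\ge2$ excludes as a minor some binary linear code of length $m$ and dimension $t$, then*
$$\frac{kd}{n}\le\bigl(m+2^{\sqrt t}\bigr)^{O(1)}\log k,$$
*where the exponent is absolute.*

### 5.2 Decoding Lower Bound

Log-Clique asks whether a graph on $n=2^d$ vertices has a clique of size $d$ (Papadimitriou & Yannakakis, 1996; Feige & Kilian, 1997).

**Theorem 3** (Exact decoding solves Log-Clique)**.** *Fix $q$ and $H$. There are constants $c_3,v_3>0$ with the following property. Let $\mathcal D$ be a binary-linear design with $L\ge2$ and gain $\Gamma\ge v_3\log L$. Suppose it has an exact decoder with at most $G$ gates for every $T\le L^4$. Then, for every power of two $n\le(\Gamma/\log L)^{c_3}$, Log-Clique on $n$ vertices has a circuit with $G+L^{O(1)}$ gates.*

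**Corollary 2.** *Assume that Log-Clique has no polynomial-size circuits, and fix $q$, $H$, and $\varepsilon>0$. Consider binary-linear designs with payload lengths $L_1<L_2<\cdots$, where $L_{i+1}\le L_i^{O(1)}$. If their gains are at least $L_i^{\varepsilon}$, they do not have exact decoders of size polynomial in $L_i$ and $T$.*

Both statements are proved in Appendix D. The assumption does not require exponential hardness. If it failed, 3-coloring on $n$ vertices would have circuits of size $2^{O(\sqrt n)}$. Indeed, one can split the vertices into $\sqrt n$ groups and search for a clique of compatible partial colorings.

For $q=2$ and $H=1$, let $\mathcal D$ be uniform on the columns of a generator matrix. Exact decoding is then soft-decision maximum-likelihood decoding with integer reliabilities. Corollary 2 thus covers code families with polynomially spaced lengths and $kd/n\ge n^{\varepsilon}$. These include constant-rate Reed–Muller and BCH codes, whose relative distances tend to zero.

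## 6 Conclusion

Coding gain above the logarithmic level always forces a good minor in a binary linear code. Assuming that Log-Clique has no polynomial-size circuits, no binary-linear design improves on the gain of trellis coupling by a polynomial factor while keeping exact decoders of polynomial size.

The result has three limitations. It concerns worst-case inputs, so it allows decoders that succeed with high probability on watermarked text. Its constants are too small to constrain payloads of 16 to 64 bits. It also leaves open nonlinear designs and gains between $\log L$ and $L^{o(1)}$.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked, and it reports no experiments.

## A Balanced Distributions

In Appendices A–C, all constants are absolute, and "large" means larger than a suitable absolute constant.

**Pairs and their codes.** A *pair* $(V,\mu)$ consists of a finite-dimensional $\mathbb F_2$-space and a probability distribution on it. For a character $\chi\in V^*$, put $\hat\mu(\chi)=\mathbb E_{x\sim\mu}(-1)^{\chi(x)}$. The *bias* is $\max_{\chi\ne0}|\hat\mu(\chi)|$. For a subspace $W$, a vector $y$, and independent samples $x_1,\dots,x_i$, orthogonality gives
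$$\Pr[x_1+\dots+x_i\in y+W]=\mathbb E_{\chi\in W^\perp}(-1)^{\chi(y)}\hat\mu(\chi)^i.\tag{3}$$

With $X=\operatorname{supp}\mu\setminus\{0\}$, define the mutually dual codes
$$\operatorname{Ev}(\mu)=\{(\chi(x))_{x\in X}:\chi\in V^*\},\qquad \operatorname{Dep}(\mu)=\Bigl\{c\in\mathbb F_2^X:\sum_{x}c_xx=0\Bigr\}.$$
A code $C$ *contains* the pair if $\operatorname{Ev}(\mu)$ is a minor of $C$. Equivalently, $\operatorname{Dep}(\mu)$ is a minor of $C^\perp$.

**Derived pairs.** We use two operations.

1. *Restriction.* Condition $\mu$ on a subspace of positive measure, which becomes the ambient space. This shortens $\operatorname{Dep}(\mu)$.
2. *Contraction.* For $P\subseteq X$, push $\mu$ forward to $V/\operatorname{span}P$. The new characters are the old ones that vanish on $P$, and their Fourier coefficients are unchanged. Let $Q\subseteq X$ hold one preimage of each nonzero support point. The new dependency code is $\operatorname{Dep}(\mu)$ shortened outside $P\cup Q$ and punctured to $Q$.

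Hence a code that contains a pair contains every pair derived from it by these operations. If the bias is below one, the support spans $V$. Contraction then lowers the dimension to any smaller value without increasing the bias.

A pair is *balanced of order $R$* if its dimension is $R$ and its bias is at most $1/R$. For $R\ge2$, the code $\operatorname{Ev}(\mu)$ then has dimension $R$, and its nonzero words have weight at least $1/4$ under $\mu$ conditioned on $X$.

**Additive structure.** We need two published results about a nonempty subset $\mathcal S$ of a finite $\mathbb F_2$-space, with $K\ge2$.

- *Balog–Szemerédi–Gowers* (Tao & Vu, 2006, Section 2.5). If $s_1+s_2=s_3+s_4$ has at least $|\mathcal S|^3/K$ solutions in $\mathcal S$, then some $\mathcal S'\subseteq\mathcal S$ has $|\mathcal S'|\ge K^{-O(1)}|\mathcal S|$ and $|\mathcal S'+\mathcal S'|\le K^{O(1)}|\mathcal S'|$.
- *Polynomial Freiman–Ruzsa* (Gowers et al., 2025). If $|\mathcal S'+\mathcal S'|\le K'|\mathcal S'|$, then $\mathcal S'$ is covered by at most $2K'^{12}$ cosets of a subspace of size at most $|\mathcal S'|$.

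Together they give a constant $a_1\ge1$ with the following property. Under the hypothesis of the first result, there are a subspace $\Lambda$ and a point $\chi_0$ such that
$$K^{-a_1}|\mathcal S|\le|\mathcal S\cap(\chi_0+\Lambda)|\le|\Lambda|\le|\mathcal S|.\tag{4}$$
Fix $a_2=10a_1+3$, $a=\max\{32a_2,2^{12}\}$, and $\eta=1/(4a)$.

**Lemma 1** (Dense sets without short dependencies)**.** *Let $r\ge2$ and $g\ge a\log r$ be integers. Let $X$ be a set of at least $r^a$ vectors in a space $V$ of dimension at most $r$. Suppose every subset of $X$ with at most $g$ elements is linearly independent. Then a balanced pair of order $\lceil g/2\rceil$ can be derived from the uniform distribution $\mu$ on $X$.*

*Proof.* Since $|X|>r$, we have $r\ge g\ge a\ge2^{12}$. Put $\epsilon=r^{-a_2}$, and define the large and the intermediate characters by
$$\mathcal S=\{\chi:\hat\mu(\chi)\ge1/r\},\qquad \mathcal M=\{\chi:|\hat\mu(\chi)|\ge\epsilon\}\setminus\mathcal S.$$

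*Step 1: both sets are sparse.* Let $h=\lfloor g/2\rfloor$. A sum of $2h$ samples vanishes only if the samples can be matched in equal pairs. By Eq. 3,
$$\mathbb E_{\chi\in V^*}\hat\mu(\chi)^{2h}\le(2h/|X|)^h\le(r/|X|)^h.$$
By Markov's inequality, the density of $\mathcal S\cup\mathcal M$ in $V^*$ is at most
$$\bigl(r/(\epsilon^2|X|)\bigr)^h\le r^{-h}\le2^{-4g}.$$

*Step 2: contract until the large characters dominate.* Draw $8r$ independent samples, and let $F_i$ be the span of the first $i$. Write $d_i(\mathcal A)=|\mathcal A\cap F_i^\perp|/|F_i^\perp|$.

A character $\chi$ lies in $F_i^\perp$ with probability $((1+\hat\mu(\chi))/2)^i$, and $|F_i^\perp|\ge2^{-i}|V^*|$. For $0\le i\le8r$, therefore,
$$\mathbb E\,d_i(\mathcal M)\le2^{-4g}(1+1/r)^i\le e^82^{-4g}.$$
The probability that $d_i(\mathcal M)>2^{-3g}$ for some $i$ is thus at most $(8r+1)e^82^{-g}<1/2$.

While $\mu(F_i)<1/2$, the next sample raises the dimension with probability above $1/2$. The expected number of such steps is at most $2r$. With probability at least $3/4$, some $i\le8r$ therefore has $\mu(F_i)\ge1/2$. The mean of $\hat\mu$ on $F_i^\perp$ equals $\mu(F_i)$, so this $i$ has $d_i(\mathcal S)\ge1/4$.

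Fix an outcome in which such an $i$ exists and every $d_i(\mathcal M)$ is at most $2^{-3g}$. The quantity $d_i(\mathcal S)$ starts at or below $2^{-4g}$ and at most doubles in each step. Stop at the first $i$ with $d_i(\mathcal S)\ge2^{-g}$, and contract the first $i$ samples. Keeping the names $V,\mu,\mathcal S,\mathcal M$ for the new pair, we have
$$0<|\mathcal S|<2^{1-g}|V^*|,\qquad|\mathcal M|\le2^{-2g}|\mathcal S|\le\epsilon|\mathcal S|.\tag{5}$$

*Step 3: find a subspace of substantial measure.* By Cauchy–Schwarz,
$$\mathbb E_{\chi,\chi'\in\mathcal S}\,\hat\mu(\chi+\chi')=\mathbb E_{x\sim\mu}\Bigl(\mathbb E_{\chi\in\mathcal S}(-1)^{\chi(x)}\Bigr)^2\ge r^{-2}.$$
So at least a fraction $r^{-2}-\epsilon\ge r^{-2}/2$ of the pairs have their sum in $\mathcal S\cup\mathcal M$. That set has at most $2|\mathcal S|$ elements. A second use of Cauchy–Schwarz gives at least $|\mathcal S|^3/(8r^4)$ additive quadruples in $\mathcal S$.

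Apply Eq. 4 with $K=r^5$, and put $\kappa=r^{-5a_1}$. Let $V_1\subseteq V$ be the annihilator of $\Lambda$. Since $|\Lambda|\le|\mathcal S|$, Eq. 5 gives $\dim V_1\ge g$. For every character $\chi$,
$$\mathbb E_{\lambda\in\Lambda}\,\hat\mu(\chi+\lambda)=\mathbb E_{x\sim\mu}\bigl[(-1)^{\chi(x)}\mathbf 1\{x\in V_1\}\bigr].\tag{6}$$
At least a fraction $\kappa$ of $\chi_0+\Lambda$ lies in $\mathcal S$, and at most a fraction $\epsilon/\kappa$ lies in $\mathcal M$. Taking $\chi=\chi_0$ in Eq. 6 yields
$$\mu(V_1)\ge\kappa/r-\epsilon/\kappa-\epsilon\ge\kappa/(2r).$$

Restrict to $V_1$, and call the new distribution $\nu$. Its characters are the cosets of $\Lambda$. At most $2/(\epsilon\kappa)\le r^{2a_2}$ cosets have more than an $\epsilon$ fraction of their elements in $\mathcal S\cup\mathcal M$. On every other coset, Eq. 6 gives
$$|\hat\nu|\le2\epsilon/\mu(V_1)\le4\epsilon r/\kappa\le1/r.$$

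*Step 4: remove the exceptions.* Call a character *biased* if $|\hat\nu(\chi)|>1/r$. There are at most $r^{2a_2}$ of them. The weight of $\chi$ is $\nu\{x:\chi(x)=1\}=(1-\hat\nu(\chi))/2$.

A character of weight at least $1/8$ vanishes on $\lceil12a_2\log r\rceil$ independent samples with probability below $r^{-2a_2}$. After contracting a suitable choice of these samples, every remaining biased character therefore has weight below $1/8$. The sum of two of them has weight below $1/4$ and is again biased. Hence the biased characters form a subspace, of dimension at most $2a_2\log r$.

Let $\chi$ be a nonzero element of this subspace. If $\chi(x)=1$ for some support point $x$, contract $x$. Otherwise restrict to $\ker\chi$. Either operation lowers the ambient dimension by one and halves the subspace of biased characters. Repeat until only the zero character is biased.

Step 4 loses at most $16a_2\log r\le g/2$ dimensions. The resulting pair has dimension at least $g/2$ and bias at most $1/r$. Contracting it to dimension $\lceil g/2\rceil\le r$ completes the proof. □

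**Lemma 2** (Passing to the dual)**.** *Let $k$ be a large integer. Suppose $C$ has a minor of dimension at least $k$ whose nonzero words have weight at least $k^{-\eta}$ under some weighting $\pi$. Then $C^\perp$ contains a balanced pair of order at least $k^\eta/2$.*

*Proof.* We may replace $C$ by this minor. Put $g=\lceil k^\eta\rceil$ and $r=\lceil k^{3\eta}\rceil$. Choose an information set $I_0$ and a subset $I\subseteq I_0$ of size $k$. For $i\in I$, let $c_i$ be the codeword that is one at $i$ and zero elsewhere on $I_0$.

Draw coordinates $y_1,\dots,y_r$ independently from $\pi$. A fixed nonzero word vanishes on all of them with probability at most $\exp(-k^{2\eta})$. There are at most $(k+1)^g$ nonempty sums of at most $g$ of the $c_i$. For large $k$, we can therefore fix the coordinates so that none of these sums vanishes on all of them.

Let $I'=I\setminus\{y_1,\dots,y_r\}$ and
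$$X=\{(c_i(y_1),\dots,c_i(y_r)):i\in I'\}\subseteq\mathbb F_2^r.$$
Any $g$ of these vectors are independent, and in particular they are distinct. For large $k$, we have $|X|\ge k-r\ge r^a$ and $g\ge a\log r$.

The dependency code of $X$ is $C$ shortened on $(I_0\setminus I')\cup\{y_1,\dots,y_r\}$ and punctured to $I'$. Thus $C^\perp$ contains the uniform pair on $X$, and Lemma 1 applies. □

## B Localization Analysis

A family of sets *shatters* $Q$ if its intersections with $Q$ include every subset of $Q$. Its VC-dimension is the largest size of a shattered set.

We use the $\varepsilon$-net theorem (Haussler & Welzl, 1987; Matoušek, 2002, Theorem 10.2.4). Consider a family of VC-dimension at most $D$, with $D\ge2$, on a finite probability space. For each $\theta\in(0,1]$, some set of at most $a_0(D/\theta)\log(2/\theta)$ points meets every member of measure at least $\theta$. Here $a_0$ is absolute.

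**Lemma 3** (Light words shatter a large set)**.** *Let $\dim C=k\ge2$ and $\Gamma(C)\ge v\log k$, with $v$ large, and let $\pi$ attain the gain. There is a set of coordinates such that the words of $C$ vanishing on it form a nonzero subcode $C'$ with the following property. If $\delta'$ is its least nonzero weight, then the supports of its words of weight below $2\delta'$ shatter at least $v/(4a_0)$ coordinates.*

*Proof.* Start with $C_0=C$. Given $C_i\ne0$, let $\delta_i$ be its least nonzero weight. Let $\mathcal F_i$ be the family of supports of its nonzero words of weight below $2\delta_i$. Choose a smallest set $Z_i$ meeting every member of $\mathcal F_i$, and let $C_{i+1}$ consist of the words of $C_i$ that vanish on $Z_i$.

The least weight at least doubles in each round, so the process reaches the zero code. It follows that $k\le\sum_i|Z_i|$.

Let $D$ be the maximum of $2$ and the VC-dimensions of the $\mathcal F_i$. Since $\delta_i\ge\delta_0\ge1/k$, we have $\log(2/\delta_i)\le2\log k$. The net theorem gives
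$$k\le\sum_i\frac{2a_0D\log k}{2^i\delta_0}\le\frac{4a_0D\log k}{\delta_0}.$$
As $k\delta_0\ge v\log k$, we obtain $D\ge v/(4a_0)>2$. Take $C'$ to be a subcode $C_i$ for which $\mathcal F_i$ has VC-dimension $D$. □

**Proposition 1.** *Under the hypotheses of Lemma 3, both $C$ and $C^\perp$ contain balanced pairs of order $v^{\Omega(1)}$.*

*Proof.* Take $C'$, $\delta'$, and a shattered set $Q$ from Lemma 3. Put
$$m=|Q|,\qquad r=\lfloor m^{1/a}\rfloor,\qquad j=\lfloor r^\eta/2\rfloor,\qquad g=\Bigl\lfloor\frac{j}{2\log m}\Bigr\rfloor.$$
For large $v$, all four numbers are at least $v^{\Omega(1)}$, and $g\ge a\log r$.

There is a binary $j\times m$ matrix in which any $g$ columns are independent. Indeed, in a random matrix each nonempty set of columns sums to zero with probability $2^{-j}$. There are fewer than $(m+1)^g\le2^j$ such sets of size at most $g$.

By shattering, there are words $c_1,\dots,c_j\in C'$ of weight below $2\delta'$ whose restrictions to $Q$ are the rows of this matrix. Let $Y$ be the union of their supports. Then $Q\subseteq Y$ and $\pi(Y)\le2j\delta'$.

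Let $C_Y$ consist of the words of $C$ supported in $Y$, viewed as a code on $Y$. It is a minor of $C$. Its words belong to $C'$, because $Y$ avoids the coordinates defining $C'$. Under $\pi$ conditioned on $Y$, its nonzero words therefore have weight at least
$$\delta'/\pi(Y)\ge1/(2j)\ge r^{-\eta}.$$

*Case 1: $\dim C_Y\ge r$.* Lemma 2, with $r$ in place of $k$, shows that $C^\perp$ contains a balanced pair of order at least $r^\eta/2$.

*Case 2: $\dim C_Y<r$.* View the coordinates in $Q$ as linear functionals on $C_Y$. Any $g$ of them are independent, since a relation among them would hold on $c_1,\dots,c_j$. They are thus $m\ge r^a$ distinct vectors in a space of dimension below $r$. Their evaluation code is $C_Y$ punctured to $Q$, which is a minor of $C$. By Lemma 1, $C$ contains a balanced pair of order at least $g/2$.

In either case, one of $C$ and $C^\perp$ contains a balanced pair of order $v^{\Omega(1)}$. The evaluation code of this pair has least nonzero weight at least $1/4$. Lemma 2 then gives a balanced pair of order $v^{\Omega(1)}$ in the other code. □

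**Proof of Theorem 1.** By Proposition 1, $C$ contains a balanced pair of order $R_0\ge v^{\Omega(1)}$. Contract it to dimension $R=\lfloor R_0^{1/3}\rfloor$. The bias remains at most $1/R_0$.

Draw $16R$ independent points. By Eq. 3, each atom has mass at most $2^{-R}+1/R_0\le2/R_0$. The points are therefore distinct and nonzero except with probability at most $2(16R)^2/R_0=o(1)$.

A nonzero character equals one on each sample with probability at least $0.45$. By Hoeffding's inequality, it equals one on fewer than $4R$ samples with probability at most $e^{-1.28R}$. There are fewer than $2^R$ such characters, so the total failure probability is $o(1)$. Puncturing the evaluation code to a successful sample gives the required minor. □

## C Construction of Prescribed Minors

We create the words of the target code one at a time. Each new word uses only a small fraction of the remaining dimension.

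**Lemma 4** (Adding one prescribed dependency)**.** *Let $\lambda\ge60$, and let $(V,\nu)$ have bias at most $\epsilon=2^{-\lambda}$ and dimension $R\in[2^{2\lambda/3},2^\lambda]$. Let $W$ be a subspace of dimension at most $2^{\lambda/6}$, and let $u\in W$ be nonzero. Then there are at most $6R/\lambda$ support points, none in $W$, whose span meets $W$ in exactly $\{0,u\}$.*

*Proof.* Put $h=\lceil(R+1)/\lambda\rceil$ and $\ell=2h$. The hypotheses give
$$\ell\le6R/\lambda\le R/10,\qquad\epsilon\ell\le1/10,\qquad\ell+\dim W\le R-3.$$
By Eq. 3, a sum of at least $h$ independent samples takes each value with probability between $\frac122^{-R}$ and $\frac322^{-R}$.

Draw $x_1,\dots,x_\ell$, and condition on their sum being $u$. Fix $J\subseteq[\ell]$ with $1\le|J|\le h$. At least $h$ samples lie outside $J$. The conditioning therefore raises the probability of any event determined by $(x_i)_{i\in J}$ by a factor of at most three. By Eq. 3,
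$$\Pr\Bigl[\sum_{i\in J}x_i\in W\Bigm|\sum_{i=1}^\ell x_i=u\Bigr]\le3\bigl(2^{\dim W-R}+\epsilon^{|J|}\bigr).$$
The sum of these bounds over all such $J$ is at most
$$3\bigl(2^{\ell+\dim W-R}+(1+\epsilon)^\ell-1\bigr)\le3\bigl(1/8+e^{0.1}-1\bigr)<1.$$

Fix an outcome in which none of these partial sums lies in $W$. Since the full sum lies in $W$, the complementary partial sums avoid $W$ too. Only the empty sum and the full sum remain. As $\ell\ge2$, no single point lies in $W$. □

**Proof of Theorem 2.** By Proposition 1, $C^\perp$ contains a balanced pair $(V,\nu)$ of order $R_0\ge v^{\Omega(1)}$. Thus $\operatorname{Dep}(\nu)$ is a minor of $C$. Put $\lambda=\log R_0$, and choose the constants so that $\lambda\ge60$ and $s\le R_0^{1/6}$.

Let $U$ be a code of length $m\le s$ and dimension $t\le(\log s)^2\le\lambda^2/36$. Choose a set $Q$ of $m$ linearly independent support points. Identify $W=\operatorname{span}Q$ with $\mathbb F_2^m$, so that $U\subseteq W$, and let $u_1,\dots,u_t$ be a basis of $U$.

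We construct subspaces $0=F_0\subseteq\dots\subseteq F_t$, each spanned by support points outside $W$, such that
$$F_i\cap W=\operatorname{span}\{u_1,\dots,u_i\},\qquad\dim(V/F_i)\ge R_0(1-6/\lambda)^i.\tag{7}$$
Suppose $F_{i-1}$ has been constructed. Since $1-x\ge2^{-2x}$ on $[0,1/2]$, the quotient $V/F_{i-1}$ has dimension at least $R_02^{-12t/\lambda}\ge R_0^{2/3}$. Its bias is at most $2^{-\lambda}$, and the image of $u_i$ is nonzero.

Apply Lemma 4 in this quotient to the images of $W$ and $u_i$. Lift the resulting points to the support of $\nu$, and adjoin them to $F_{i-1}$ to form $F_i$. Then $u_i\in F_i$. If $y\in F_i\cap W$, then $y$ or $y+u_i$ lies in $F_{i-1}\cap W$. The quotient loses at most a fraction $6/\lambda$ of its dimension, so Eq. 7 holds for $i$.

Let $P$ be the set of all lifted points. It is disjoint from $Q$. Shortening $\operatorname{Dep}(\nu)$ outside $P\cup Q$ and puncturing to $Q$ gives
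$$\Bigl\{c\in\mathbb F_2^Q:\sum_{x\in Q}c_xx\in F_t\Bigr\}=U.\qquad□$$

## D Reduction from Log-Clique

**Proof of Theorem 3.** Put $B=Hb$. For each map $A$ in the support of $\mathcal D$ and each $i\in[B]$, introduce a coordinate $e=(A,i)$ of weight $\mathcal D(A)/B$. Let $f_e(\mathbf m)$ be the $i$-th bit of $A\mathbf m$. The code
$$C=\{(f_e(\mathbf m))_e:\mathbf m\in\mathbb F_2^L\}$$
has dimension $L$ and gain at least $\Gamma/B$.

Apply Theorem 2 with $v=\Gamma/(B\log L)$. Taking $c_3=c_2/4$ and $v_3$ large ensures that $n^3\le s\le L$. Write $n=2^d$, where we may assume $d\ge2$, and identify the vertices of the input graph with $\mathbb F_2^d$.

*The target code.* For $x=(x_1,\dots,x_d)\in(\mathbb F_2^d)^d$, define a word $u(x)$ with entries
$$\langle\alpha,x_i\rangle+\langle\alpha',x_{i'}\rangle,\qquad i<i',\quad\alpha,\alpha'\in\mathbb F_2^d.$$
These words form a code $U$ of length at most $n^3\le s$ and dimension at most $d^2\le(\log s)^2$. By Theorem 2, $U$ is obtained from $C$ by shortening on a set $Z$ and puncturing to a set $Q$. Keeping only a basis of the functionals indexed by $Z$, we may assume $|Z|\le L$. Neither set depends on the graph.

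For the coordinate $e\in Q$ indexed by $(i,i',\alpha,\alpha')$, put
$$w_e=\sum_{(y,y')\text{ adjacent}}(-1)^{\langle\alpha,y\rangle+\langle\alpha',y'\rangle},$$
where the sum is over ordered pairs. Then $|w_e|\le n^2$, and orthogonality gives
$$\sum_{e\in Q}w_e(-1)^{u(x)_e}=n^2\,\bigl|\{(i,i'):i<i',\ x_i\text{ is adjacent to }x_{i'}\}\bigr|.\tag{8}$$
The graph has no loops. The maximum of Eq. 8 therefore equals $n^2\binom d2$ exactly when the graph has a clique of size $d$.

*The observations.* For $e=(A,i)$ and $\xi\in\mathbb F_2$, a *vote* for $(e,\xi)$ is the list of all $2^{B-1}$ observations $(A,z)$ in which the $i$-th bit of $z$ is $\xi$. In Eq. 1, the head containing bit $i$ contributes $2^{B-b}\mathbf 1\{f_e(\mathbf m)=\xi\}$. Every other head contributes a constant. We discard these constants and measure scores in units of $2^{B-b}$.

- For each $e\in Q$, cast $n^2+w_e$ votes for $(e,0)$ and $n^2-w_e$ votes for $(e,1)$. Together they contribute $n^2+w_e(-1)^{f_e(\mathbf m)}\in[0,2n^2]$.
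- For each $e\in Z$, cast $2n^2|Q|+1$ votes for $(e,0)$.

A payload with $f_e(\mathbf m)=1$ for some $e\in Z$ scores below the zero payload. Hence every maximizer $\widehat{\mathbf m}$ vanishes on $Z$, and its restriction to $Q$ maximizes Eq. 8 over $U$. Evaluating $\sum_{e\in Q}w_e(-1)^{f_e(\widehat{\mathbf m})}$ decides the instance.

The number of observations does not depend on the graph. It is $O(Ln^5)=O(L^3)$, which is at most $L^4$ because large $v_3$ forces large $L$. Forming the observations and evaluating the final sum takes $L^{O(1)}$ gates. □

**Proof of Corollary 2.** Suppose polynomial-size exact decoders exist. For a large power of two $n$, take the first $L_i$ with $(L_i^\varepsilon/\log L_i)^{c_3}\ge n$. The spacing assumption gives $L_i\le n^{O(1)}$. Theorem 3 then supplies a circuit of size $n^{O(1)}$ for Log-Clique on $n$ vertices, contrary to the assumption. □
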